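\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact eigenvalue set and GMRES convergence of a block diagonal preconditioner for $3\times3$ block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the block diagonal preconditioner of Abdolmaleki, Karimi and Salkuyeh for the nonsymmetric form of $3\times3$ block saddle point problems. For all values of its two parameters, we determine exactly which numbers can be eigenvalues of the preconditioned matrix, given spectral intervals for the three blocks. We also bound the number of GMRES iterations in the norm induced by the preconditioner, and show that the order of the bound is attained in an explicit range of parameters. The bound follows from a general theorem. If a symmetric matrix has its spectrum in $[-\mu_2,-\mu_1]\cup[\nu_1,\nu_2]$, where $[\mu_1,\mu_2]$ and $[\nu_1,\nu_2]$ overlap, and negating some of its rows makes the symmetric part positive semidefinite, then GMRES solves the resulting system to relative residual $\varepsilon$ in $O\big(\sqrt{\mu_2\nu_2/(\mu_1\nu_1)}\,\log(4/\varepsilon)\big)$ steps.
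\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns linear systems with the $3\times3$ block saddle point matrix
\begin{equation}\label{B}
\mathcal B=\begin{pmatrix}A&B^T&0\\ B&0&C^T\\ 0&C&0\end{pmatrix},
\end{equation}
where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{l\times m}$ have full row rank. Such a matrix is nonsingular. It occurs in discretizations of Maxwell's equations, in quadratic programming and in least squares problems; see the references in \cite{AKS}.

Huang and Ma \cite{HM} and Xie and Li \cite{XL} built preconditioners for \eqref{B} from the Schur complement $BA^{-1}B^T$. To avoid this matrix, Abdolmaleki, Karimi and Salkuyeh \cite{AKS} negated the second block row and applied GMRES with
\begin{equation}\label{AM}
\mathcal A=\begin{pmatrix}A&B^T&0\\ -B&0&-C^T\\ 0&C&0\end{pmatrix},\qquad
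\mathcal M=\begin{pmatrix}A&0&0\\ 0&M_2&0\\ 0&0&M_3\end{pmatrix},
\end{equation}
where $M_2=\alpha I+\beta BB^T$, $M_3=\alpha I+\beta CC^T$ and $\alpha,\beta>0$. Their main result \cite[Theorem 2.2]{AKS} says that $1$ is an eigenvalue of $\mathcal M^{-1}\mathcal A$ of multiplicity $n-m$, and that every other eigenvalue satisfies
\begin{equation}\label{old}
\frac{p}{1+2p+q}\le|\lambda-1|<2+p+q\ \ (p+q>1),\qquad
\frac{p}{2+p}\le|\lambda-1|\le3\ \ (p+q\le1).
\end{equation}
Here $(x;y;z)$ is an eigenvector and
\begin{equation}\label{pq}
p=\frac{y^*BA^{-1}B^Ty}{y^*M_2y},\qquad q=\frac{y^*C^TM_3^{-1}Cy}{y^*M_2y}.
\end{equation}
The proof applies Cauchy's root bounds to the equation
\begin{equation}\label{cubic}
\lambda^3-\lambda^2+(p+q)\lambda-q=0 .
\end{equation}
Both annuli in \eqref{old} contain the origin, so they give no rate of convergence.

For the symmetric matrix \eqref{B} with block diagonal preconditioning, spectral intervals were found by Bradley and Greif \cite{BG} and refined by Bergamaschi, Mart\'inez, Pearson and Potschka \cite{BMPP}. If the spectrum lies in two intervals $[-\mu_2,-\mu_1]$ and $[\nu_1,\nu_2]$ of equal length, then $k$ steps of MINRES reduce the residual by the factor
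\begin{equation}\label{minres}
2\Big(\frac{N-1}{N+1}\Big)^{\lfloor k/2\rfloor},\qquad N=\sqrt{\frac{\mu_2\nu_2}{\mu_1\nu_1}};
\end{equation}
see \cite[Section 3.1]{Gr}. Less is known after the change of sign. For $2\times2$ block systems, Fischer, Ramage, Silvester and Wathen \cite{FRSW} compared the two signs when the leading block is preconditioned exactly, and Benzi and Simoncini \cite{BS} bounded the complex eigenvalues. For $3\times3$ block systems, Cai, Ju and Li \cite{CJL} proved positive stability with exact Schur complements, and inclusion regions for various inexact preconditioners are given in \cite{SH,ANS}.

A difficulty for GMRES is that the origin belongs to the numerical range. Beckermann and Crouzeix \cite{BC} and Crouzeix and Greenbaum \cite{CG} deal with this by removing a disc from the numerical range. Chen and Greif \cite{ChG} used this device to prove dimension-independent convergence for a class of saddle point systems. We know of no earlier estimate of the type \eqref{minres} for the nonsymmetric form in general.

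We improve \cite[Theorem 2.2]{AKS} in two ways. First, Theorem \ref{exact} gives a necessary and sufficient condition for a number to be an eigenvalue, in terms of $\alpha$, $\beta$ and spectral intervals for $A$, $BB^T$ and $CC^T$. No smaller inclusion set can be derived from these data. Second, we obtain a convergence rate. Theorem \ref{general} shows that the quantity $N$ in \eqref{minres} also governs GMRES after the change of sign, provided $[\mu_1,\mu_2]$ and $[\nu_1,\nu_2]$ overlap. Theorem \ref{count} applies this to $\mathcal M$ for all $\alpha,\beta$, with a lower bound of the same order in a stated range of parameters.

Section \ref{sec2} treats the eigenvalues, and Section \ref{sec3} treats GMRES and the choice of parameters. Section \ref{sec4} contains two examples, and Section \ref{sec5} concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $y^*$ is the conjugate transpose of $y$, and $W(K)=\{u^*Ku:\|u\|=1\}$ is the numerical range of $K$. We write $H\succeq0$ if $H$ is Hermitian positive semidefinite.

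\section{The eigenvalues of the preconditioned matrix}\label{sec2}

Fix $\alpha,\beta>0$ and positive numbers $a_1\le a_2$, $b_1\le b_2$, $c_1\le c_2$. Let $\mathfrak F$ be the family of all real triples $(A,B,C)$, of any dimensions, for which $A$ is SPD and the eigenvalues of $A^{-1}$, $BB^T$ and $CC^T$ lie in $[a_1,a_2]$, $[b_1,b_2]$ and $[c_1,c_2]$, respectively. Let $\mathfrak F_0$ be the subfamily with $l=m$. Put
\[
\omega(t)=\alpha+\beta t,\qquad g_i=\frac{c_i}{\omega(c_i)},\qquad G=C^TM_3^{-1}C .
\]
The nonzero eigenvalues of $G$ lie in $[g_1,g_2]$, and $G$ is singular exactly when $l<m$.

We need three classical facts. The first is the variance inequality of \cite{BD}. Our use of them for nonreal eigenvalues is in the spirit of Wielandt's work on sums of normal matrices \cite{Wi}.

\begin{lem}\label{var}
Let $H$ be Hermitian, $\|y\|=1$, $\theta=y^*Hy$ and $\theta_1\le\theta_2$.
\begin{itemize}
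\item[(a)] If the spectrum of $H$ lies in $[\theta_1,\theta_2]$, then $\|(H-\theta I)y\|^2\le(\theta-\theta_1)(\theta_2-\theta)$.
\item[(b)] If $H$ has no eigenvalue in $(\theta_1,\theta_2)$, the reverse inequality holds.
\item[(c)] If $Hy=Zy$ for a Hermitian $Z$ with spectrum in $[\theta_1,\theta_2]$, then $H$ has an eigenvalue in $[\theta_1,\theta_2]$.
\end{itemize}
\end{lem}

\begin{proof}
For (a) and (b), the difference of the two sides is $y^*(H-\theta_1I)(H-\theta_2I)y$. For (c), with $\theta_0=(\theta_1+\theta_2)/2$ we have $\|(H-\theta_0I)y\|\le\|Z-\theta_0I\|\le(\theta_2-\theta_1)/2$.
\end{proof}

\begin{thm}\label{exact}
For every triple in $\mathfrak F$, the eigenvalue $1$ of $\mathcal M^{-1}\mathcal A$ has algebraic multiplicity exactly $n-m$. A number $\lambda\notin\{0,1\}$ is an eigenvalue of $\mathcal M^{-1}\mathcal A$ for some triple in $\mathfrak F$ if and only if there are $a\in[a_1,a_2]$, $t\in[b_1,b_2]$ and $g\in[0,g_2]$ such that
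\begin{equation}\label{scalar}
\lambda\,\omega(t)+\frac{at}{\lambda-1}+\frac g\lambda=0
\end{equation}
and one of the following holds:
\begin{itemize}
\item[(i)] $g\ge g_1$;
\item[(ii)] $g=0$;
\item[(iii)] $0<g<g_1$, $\lambda$ is not real, and for some $\tau\in[b_1,t]$
\begin{equation}\label{third}
\sqrt{g(g_1-g)}\le\frac{|\alpha\lambda^2+g|}{t}\sqrt{(t-\tau)(b_2-t)}
+\frac{|\lambda|}{|\lambda-1|}\sqrt{\tau b_2(a-a_1)(a_2-a)} .
\end{equation}
\end{itemize}
For $\mathfrak F_0$ the same statement holds with (i) alone.
\end{thm}

\begin{proof}
For $\lambda\notin\{0,1\}$, eliminating the first and third blocks gives
\[
\det(\lambda I-\mathcal M^{-1}\mathcal A)=(\lambda-1)^n\lambda^l\,\frac{\det T(\lambda)}{\det M_2},\qquad
T(\lambda)=\lambda M_2+\frac{BA^{-1}B^T}{\lambda-1}+\frac G\lambda .
\]
As $\lambda\to1$, the matrix $(\lambda-1)T(\lambda)$ tends to the nonsingular matrix $BA^{-1}B^T$. This proves the first assertion. Moreover, $\lambda\notin\{0,1\}$ is an eigenvalue if and only if $T(\lambda)y=0$ for some unit vector $y$.

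\emph{Necessity for real $\lambda$.} The matrix $T(\lambda)$ is definite for $\lambda<0$ and for $\lambda>1$, so $0<\lambda<1$. The equation $T(\lambda)y=0$ reads $Gy=Zy$ with
\[
Z=\frac{\lambda}{1-\lambda}BA^{-1}B^T-\lambda^2M_2 .
\]
Every Rayleigh quotient of $Z$ has the form $\lambda at/(1-\lambda)-\lambda^2\omega(t)$ with $(a,t)\in[a_1,a_2]\times[b_1,b_2]$, and the numbers of this form fill a compact interval. By Lemma \ref{var}(c), one of them is an eigenvalue $g$ of $G$. Hence \eqref{scalar} holds with (i) or (ii), and with (i) if $l=m$.

\emph{Necessity for nonreal $\lambda$.} Put
\[
w=B^Ty,\qquad t=\|w\|^2,\qquad a=w^*A^{-1}w/t,\qquad g=y^*Gy .
\]
Then $y^*T(\lambda)y=0$ is \eqref{scalar}. If $l=m$, then $g\ge g_1$. It remains to prove \eqref{third} when $0<g<g_1$. Define
\[
v_A=(A^{-1}-aI)w,\qquad v_B=(BB^T-tI)y,\qquad v_G=(G-gI)y ,
\]
so that $v_A\perp w$ and $v_B,v_G\perp y$. We have $BA^{-1}B^Ty=aty+av_B+Bv_A$. In view of \eqref{scalar}, the equation $T(\lambda)y=0$ is therefore equivalent to
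\begin{equation}\label{vec}
v_G=\frac{\alpha\lambda^2+g}{t}\,v_B-\frac{\lambda}{\lambda-1}\,Bv_A .
\end{equation}
Lemma \ref{var} gives
\[
\|v_A\|^2\le t(a-a_1)(a_2-a),\qquad \|v_B\|^2\le(t-b_1)(b_2-t),\qquad \|v_G\|^2\ge g(g_1-g)>0 .
\]
Let $v=v_G/\|v_G\|$ and $\epsilon=v^*v_B=v^*Bw$. We can write $|\epsilon|^2=(t-\tau)(b_2-t)$ with $\tau\in[b_1,t]$, taking $\tau=t$ if $t=b_2$. The compression of $b_2I-BB^T$ to the span of $y$ and $v$ is positive semidefinite. Hence $(b_2-t)(b_2-\|B^Tv\|^2)\ge|\epsilon|^2$, and so $\|B^Tv\|^2\le b_2-(t-\tau)$. Since $v_A\perp w$,
\[
|v^*Bv_A|^2\le\|v_A\|^2\Big(\|B^Tv\|^2-\frac{|\epsilon|^2}{t}\Big)\le\|v_A\|^2\,\frac{\tau b_2}{t}\le\tau b_2(a-a_1)(a_2-a).
\]
Multiplying \eqref{vec} by $v^*$ now yields \eqref{third}.

\emph{Sufficiency.} In case (i), take the scalars $A=1/a$, $B=\sqrt t$ and $C=\sqrt c$, where $c\in[c_1,c_2]$ solves $c/\omega(c)=g$. In case (ii), take $A=I_2/a$, $B=\sqrt t\,I_2$ and $C=(0,\sqrt{c_1})$.

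In case (iii), by continuity there are $\tau\in[b_1,t]$ and $0\le\eta\le\sqrt{(a-a_1)(a_2-a)}$ such that
\[
\sqrt{g(g_1-g)}=\frac{|\alpha\lambda^2+g|}{t}\,\epsilon+\frac{|\lambda|}{|\lambda-1|}\sqrt{\tau b_2}\,\eta,\qquad \epsilon=\sqrt{(t-\tau)(b_2-t)},
\]
because the right side vanishes at $\tau=t$, $\eta=0$. Choose $\zeta\in\mathbb C$ with $|\zeta|=\eta$ so that
\[
\xi=\frac{\alpha\lambda^2+g}{t}\,\epsilon-\frac{\lambda}{\lambda-1}\sqrt{\tau b_2}\,\zeta
\]
has modulus $\sqrt{g(g_1-g)}$, and set
\[
A^{-1}=\begin{pmatrix}a&\bar\zeta\\ \zeta&a_1+a_2-a\end{pmatrix},\quad
B=\frac1{\sqrt t}\begin{pmatrix}t&0\\ \epsilon&\sqrt{\tau b_2}\end{pmatrix},\quad
G=\begin{pmatrix}g&\bar\xi\\ \xi&g_1-g\end{pmatrix}.
\]
The eigenvalues of $A^{-1}$ lie in $[a_1,a_2]$, and those of $BB^T$ are $\tau$ and $b_2$. Also $G=g_1uu^*$ for a unit vector $u$, so $G=C^*(\alpha+\beta CC^*)^{-1}C$ with $C=\sqrt{c_1}\,u^*$. The vector $y=(1;0)$ satisfies \eqref{vec}, so $T(\lambda)$ is singular.

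Finally, replace each of these complex matrices $X$ by $\left(\begin{smallmatrix}\Re X&-\Im X\\ \Im X&\Re X\end{smallmatrix}\right)$. This matrix is unitarily equivalent to $X\oplus\bar X$, through unitary matrices depending only on the dimensions. We obtain a real triple in $\mathfrak F$ for which $T(\lambda)$ is singular.
\end{proof}

Equation \eqref{scalar} is the cubic \eqref{cubic} with $p=at/\omega(t)$ and $q=g/\omega(t)$. These numbers satisfy $p_1\le p\le p_2$ and $0\le q\le q_2$, with $q\ge q_1$ in case (i), where
\begin{equation}\label{ranges}
p_1=\frac{a_1b_1}{\omega(b_1)},\quad p_2=\frac{a_2b_2}{\omega(b_2)},\quad q_1=\frac{g_1}{\omega(b_2)},\quad q_2=\frac{g_2}{\omega(b_1)} .
\end{equation}
A nonreal $\lambda$ solves \eqref{cubic} for exactly one real pair $(p,q)$. Indeed, the third root must be $1-2\Re\lambda$, and Vieta's formulas give
\begin{equation}\label{vieta}
p=2\Re\lambda\,|\lambda-1|^2,\qquad q=(1-2\Re\lambda)\,|\lambda|^2 .
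\end{equation}
Thus, for nonreal $\lambda$, the numbers $a$ and $g$ in Theorem \ref{exact} are explicit functions of $\lambda$ and $t$. We also obtain simple bounds which sharpen all four inequalities in \eqref{old} and separate the spectrum from the origin.

\begin{cor}\label{simple}
Let $\lambda\ne1$ be an eigenvalue of $\mathcal M^{-1}\mathcal A$ for a triple in $\mathfrak F$, and let $p,q$ be given by \eqref{pq}. Then $0<\lambda<1$ if $\lambda$ is real, and $0<\Re\lambda\le\frac12$ otherwise. In both cases
\[
\frac{p}{1+p+q}<|\lambda-1|<\sqrt{1+p+q},\qquad
\Re\lambda>\min\Big\{\frac{p_1}{2(1+p_1+q_2)},\ \frac{q_1}{p_2+q_1}\Big\}.
\]
\end{cor}

\begin{proof}
If $\lambda$ is nonreal, \eqref{vieta} gives $0<\Re\lambda\le\frac12$ and $|\lambda-1|^2=p+q+(1-2\Re\lambda)^2$. Hence $\sqrt p\le|\lambda-1|<\sqrt{1+p+q}$ and $2\Re\lambda>p/(1+p+q)$, and the bounds follow.

If $\lambda$ is real, then $0<\lambda<1$, and \eqref{cubic} reads $1-\lambda=p/(p+q+\lambda^2)$. This gives the bounds on $|\lambda-1|$. The same identity, for the pair $(p,q)$ supplied by Theorem \ref{exact}, gives $\lambda>q_1/(p_2+q_1)$ in case (i) and $\lambda>p_1$ in case (ii).
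\end{proof}

\section{The convergence of GMRES}\label{sec3}

We apply GMRES to a system with matrix $K=\mathcal M^{-1/2}\mathcal A\mathcal M^{-1/2}$ and denote its residuals by $r_k$. Thus $\|r_k\|$ is the $\mathcal M^{-1}$-norm of the residual of the original system. With $J=\operatorname{diag}(I,-I,I)$ we have $K+K^T\succeq0$, and $JK=\mathcal M^{-1/2}\mathcal B\mathcal M^{-1/2}$ is symmetric. The upper bound in Theorem \ref{general} below uses only these two properties.

For $0<s\le t$ let
\[
\mathcal E(s,t)=\Big\{\rho e^{2i\phi}:\ \rho\ge0,\ \ \rho\Big(\frac{\sin^2\phi}{s}+\frac{\cos^2\phi}{t}\Big)\le1\Big\}.
\]
This is the filled ellipse with vertices $-s$, $t$ and foci $0$, $t-s$.

\begin{lem}\label{ellipse}
Let $K$ be real with $K+K^T\succeq0$, and let $J$ be symmetric and orthogonal. If $JK$ is symmetric with spectrum in $[-t,s]$ or in $[-s,t]$, where $0<s\le t$, then $W(K)\subset\mathcal E(s,t)$.
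\end{lem}

\begin{proof}
Replacing $J$ by $-J$ if necessary, assume that the spectrum of $S=JK$ lies in $[-t,s]$. Write a unit vector as $u=u_++u_-$ with $Ju_\pm=\pm u_\pm$. The numbers $h_\pm=u_\pm^*Ku_\pm=\pm u_\pm^*Su_\pm$ are real and nonnegative, and
\[
\rho e^{2i\phi}:=u^*Ku=h_++h_-+2i\Im(u_+^*Su_-).
\]
The vectors $v=\cos\phi\,u_+-i\sin\phi\,u_-$ and $w=\sin\phi\,u_++i\cos\phi\,u_-$ satisfy $\|v\|^2+\|w\|^2=1$. Using $h_++h_-=\rho\cos2\phi$, we find
\begin{align*}
v^*Sv&=h_+\cos^2\phi-h_-\sin^2\phi+\rho\sin\phi\cos\phi\sin2\phi=h_++\rho\sin^2\phi,\\
w^*Sw&=h_+\sin^2\phi-h_-\cos^2\phi-\rho\sin\phi\cos\phi\sin2\phi=h_+-\rho\cos^2\phi .
\end{align*}
Therefore
\[
1\ge\frac{v^*Sv}{s}-\frac{w^*Sw}{t}=\rho\Big(\frac{\sin^2\phi}{s}+\frac{\cos^2\phi}{t}\Big)+h_+\Big(\frac1s-\frac1t\Big),
\]
and the last term is nonnegative.
\end{proof}

The next lemma provides the lower bounds. Its proof adapts Carleman's differential inequality for harmonic measure; see \cite[Appendix G]{GM}.

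\begin{lem}\label{lower}
Let $\mathfrak K$ be a family of nonsingular real matrices which is closed under direct sums, up to orthogonal similarity, and whose eigenvalues form a bounded set $\Omega$. Let $0<\rho_0\le\rho_2/e$, and let $\gamma:[\rho_0,\rho_2]\to[\frac12,1]$ be piecewise continuous. Suppose that for every $\rho\in[\rho_0,\rho_2]$ there is $\lambda\in\Omega$ with $|\lambda|=\rho$, which also satisfies $0\le\Re\lambda\le(1-\gamma(\rho))\rho$ whenever $\gamma(\rho)>\frac12$. Then for every $k$ there are $K\in\mathfrak K$ and a real $r_0\ne0$ for which GMRES gives
\[
\|r_k\|\ge\tfrac12e^{-13Ek}\|r_0\|,\qquad E=\exp\Big(-\int_{\rho_0}^{\rho_2}\gamma(\rho)\,\frac{d\rho}\rho\Big).
\]
\end{lem}

\begin{proof}
Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $\Omega$. We claim that
\begin{equation}\label{carl}
\log|f(0)|\le13Ek .
\end{equation}
We may assume $|f(0)|>1$, so that $f$ is not constant. Put $u=\max\{0,\log|f|\}$ and $V(t)=\int_0^{2\pi}u(e^{t+i\theta})^2\,d\theta$. Since $u^2$ is subharmonic, $V$ is convex and nondecreasing, and $V\ge2\pi u(0)^2$. The gradient of $u^2$ is locally Lipschitz, and $\Delta u^2=2|\nabla u|^2$ almost everywhere. Hence $V'$ is locally Lipschitz and
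\[
V''=2\int_0^{2\pi}(u_t^2+u_\theta^2)\,d\theta\qquad\text{for almost all }t .
\]

On the circle of radius $\rho=e^t\in[\rho_0,\rho_2]$, the function $u$ vanishes at $\lambda$ and $\bar\lambda$. These points cut the circle into arcs of angle at most $\pi/\gamma$. This is trivial for $\gamma=\frac12$. Otherwise it follows from $\pi+2\arcsin x\le\pi(1+x)\le\pi/(1-x)$ with $x=\Re\lambda/\rho$. Wirtinger's inequality now gives $\int u_\theta^2\ge\gamma^2V$, and the Cauchy--Schwarz inequality gives $V'^2\le4V\int u_t^2$. Thus
\[
V''\ge\frac{V'^2}{2V}+2\gamma^2V\ge2\gamma V' .
\]
With $t_j=\log\rho_j$, the first inequality gives $V'(t_0+1)\ge\pi u(0)^2$. The second then gives
\begin{equation}\label{growth}
V(t_2+1)\ge V'(t_2)\ge\pi u(0)^2e^{-2}E^{-2}.
\end{equation}

Let $z_j$ be the zeros of $f$, and put $\tilde f(x)=|f(0)|\prod_j(1-x/|z_j|)$. Then $|\tilde f(|z|)|\le|f(z)|\le\tilde f(-|z|)$ for all $z$. In particular $|\tilde f|\le1$ on $[\rho_2/2,\rho_2]$. By Chebyshev's extremal inequality, $\tilde f(-e\rho_2)\le(8e+6)^k$, and so $V(t_2+1)\le2\pi k^2\log^2(8e+6)$. Together with \eqref{growth} this proves \eqref{carl}, because $\sqrt2\,e\log(8e+6)<13$.

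By compactness there is a finite set $\{\lambda_j\}\subset\Omega$ such that $\sup_\Omega|f|\le2\max_j|f(\lambda_j)|$ for all $f$ of degree at most $k$. For a normal matrix $D$ it is known \cite{GG,Jo} that
\[
\max_{\|w\|=1}\min_f\|f(D)w\|=\min_f\|f(D)\|,
\]
where $f$ ranges over the polynomials of degree at most $k$ with $f(0)=1$. Taking $D=\operatorname{diag}(\lambda_j)$ and using \eqref{carl}, we get a unit vector $(w_j)$ with $\sum_j|w_jf(\lambda_j)|^2\ge\frac14e^{-26Ek}$ for all such $f$. Choose $K_j\in\mathfrak K$ with a unit eigenvector $v_j$ for $\lambda_j$, and put $K'=\bigoplus_jK_j$ and $v=\bigoplus_jw_jv_j$. Then $K=K'\oplus K'$ and $r_0=(\Re v;\Im v)$ have the required property, since $\|f(K)r_0\|=\|f(K')v\|$ for real $f$.
\end{proof}

The upper bound uses the Faber polynomial technique of Beckermann \cite{Be} and of Beckermann and Crouzeix \cite{BC}. In place of their circular cutout we use the shape of $W(K^{-1})$ given by Lemma \ref{ellipse}. The set $W(K)\cap1/W(K^{-1})$ was used earlier for locating eigenvalues by Manteuffel and Starke \cite{MS}.

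\begin{thm}\label{general}
Let $[\mu_1,\mu_2]$ and $[\nu_1,\nu_2]$ be intersecting intervals in $(0,\infty)$, and put $N=\sqrt{\mu_2\nu_2/(\mu_1\nu_1)}$. Let $K$ be real with $K+K^T\succeq0$. Suppose that, for some symmetric orthogonal $J$, the matrix $JK$ is symmetric with spectrum in $[-\mu_2,-\mu_1]\cup[\nu_1,\nu_2]$.
\begin{itemize}
\item[(a)] For every $k$ there is a real polynomial $f$ of degree at most $k$ with $f(0)=1$ and
\[
\|f(K)\|\le4\Big(\frac{36N-1}{36N+1}\Big)^k\le4e^{-k/(18N)} .
\]
In particular, GMRES gives $\|r_k\|\le4e^{-k/(18N)}\|r_0\|$ for every $r_0$.
\item[(b)] If $\max\{\mu_2,\nu_2\}\ge3\min\{\mu_1,\nu_1\}$, then for every $k$ there are such a matrix $K$ and a vector $r_0\neq0$ with $\|r_k\|\ge\frac12e^{-13k/N}\|r_0\|$.
\end{itemize}
\end{thm}

\begin{proof}
Let $s_1\le s_2$ be $\mu_1,\nu_1$ in increasing order, and let $s_3\le s_4$ be $\mu_2,\nu_2$ in increasing order. Then $s_2\le s_3$ and $N^2=s_3s_4/(s_1s_2)$.

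(a) \emph{Step 1: the region.} The bound is continuous in $N$. We may therefore enlarge both intervals slightly and assume that $s_2<s_3$ and that the spectrum of $JK$ lies in their interiors. The polynomial constructed below depends only on $k$ and the $s_i$. So we may also replace $K$ by $K+\delta I$ and let $\delta\downarrow0$ at the end.

The inverse satisfies $K^{-1}+K^{-T}\succeq0$, and $JK^{-1}=J(JK)^{-1}J$ is symmetric with spectrum in $(-1/\mu_1,1/\nu_1)$. By Lemma \ref{ellipse}, $W(K)$ lies in the interior of $\mathcal E=\mathcal E(s_3,s_4)$, and $W(K^{-1})$ lies in the interior of $\mathcal E'=\mathcal E(1/s_2,1/s_1)$. Hence the eigenvalues of $K$ are interior points of
\begin{align*}
X&=\{z\in\mathcal E:\ \Re z\ge0,\ 1/z\in\mathcal E'\}\\
&=\Big\{\rho e^{2i\phi}:\ |\phi|\le\frac\pi4,\ \ s_2\sin^2\phi+s_1\cos^2\phi\le\rho\le\Big(\frac{\sin^2\phi}{s_3}+\frac{\cos^2\phi}{s_4}\Big)^{-1}\Big\}.
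\end{align*}
The positively oriented boundary $\Gamma$ of $X$ is a piecewise analytic Jordan curve. It consists of an outer arc $\Gamma_{\rm out}$, an inner arc $\Gamma_{\rm in}$ and two segments of the imaginary axis. Let $\Phi$ map the exterior of $X$ conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$. It extends continuously to $\Gamma$. For $k\ge1$ let $F_k$ be the polynomial part of $\Phi^k$ at infinity.

\emph{Step 2: the polynomial.} Along an oriented arc avoiding the spectrum of a matrix $Y$, put
\[
dH_Y(\sigma)=\frac{d\sigma}{2\pi i}(\sigma I-Y)^{-1}+\Big(\frac{d\sigma}{2\pi i}(\sigma I-Y)^{-1}\Big)^* .
\]
If $\mathbf n=d\sigma/(i|d\sigma|)$, this matrix is congruent to a positive multiple of $\bar{\mathbf n}(\sigma I-Y)+\mathbf n(\sigma I-Y)^*$. It is therefore positive semidefinite when $W(Y)$ lies to the left of the tangent at $\sigma$. In particular, $dH_K\succeq0$ on $\Gamma\setminus\Gamma_{\rm in}$.

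On $\Gamma_{\rm in}$ the argument of $\sigma$ decreases from $\pi/2$ to $-\pi/2$. So $d\eta=-\frac1\pi\,d\arg\sigma$ is a probability measure on $\Gamma_{\rm in}$, and $\zeta=1/\sigma$ runs along $\partial\mathcal E'$ in the positive direction. From
\[
(\sigma I-K)^{-1}d\sigma=(\zeta I-K^{-1})^{-1}d\zeta+\frac{d\sigma}\sigma I
\]
we get $dH_K(\sigma)+I\,d\eta=dH_{K^{-1}}(\zeta)\succeq0$ on $\Gamma_{\rm in}$. Thus $dH_K+I\,d\eta$ is a positive semidefinite measure on $\Gamma$. By Cauchy's formula its total mass is $3I$.

Cauchy's theorem in the exterior of $X$ gives
\[
\frac1{2\pi i}\int_\Gamma\Phi^k(\sigma I-K)^{-1}d\sigma=F_k(K),\qquad \int_\Gamma\Phi^{-k}(\sigma I-K)^{-1}d\sigma=0 .
\]
Since $|\Phi|=1$ on $\Gamma$, it follows that $F_k(K)=\int_\Gamma\Phi^k\,dH_K$, which is \cite[Lemma 3]{BC}. The polynomial $P=F_k+\int\Phi^kd\eta$ therefore satisfies
\[
\|P(K)\|=\Big\|\int_\Gamma\Phi^k\,(dH_K+I\,d\eta)\Big\|\le3,
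\]
by the Cauchy--Schwarz inequality. At the exterior point $0$ we have instead
\[
\frac1{2\pi i}\int_\Gamma\Phi^k\frac{d\sigma}\sigma=F_k(0)-\Phi(0)^k,\qquad
\frac1{2\pi i}\int_\Gamma\Phi^{-k}\frac{d\sigma}\sigma=-\Phi(0)^{-k}.
\]
Adding the conjugate of the second identity to the first gives
\[
P(0)=\Phi(0)^k+\overline{\Phi(0)}^{\,-k}+\frac1\pi\int_{\Gamma_{\rm out}}\Phi^k\,d\arg\sigma .
\]
The first two terms have the same argument, so $|P(0)|\ge|\Phi(0)|^k-1$. Take $f=P/P(0)$ if $|\Phi(0)|^k>4$, and $f=1$ otherwise. In both cases $\|f(K)\|\le4|\Phi(0)|^{-k}$. Since $K$ is real, the coefficients of $f$ may be replaced by their real parts.

\emph{Step 3: the size of $\Phi(0)$.} We use the hyperbolic distance of curvature $-1$, which decreases when the domain is enlarged. In the exterior of $X$, the distance from $0$ to $\infty$ is
\[
d=\log\frac{|\Phi(0)|+1}{|\Phi(0)|-1}.
\]
For an ellipse $\mathcal E(s,t)$ with $\theta=\sqrt{s/t}$, the Joukowski map shows that the exterior conformal map has at $-3s$ the modulus
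\[
\Big(\frac{\sqrt{3s}+\sqrt{2s+t}}{\sqrt s+\sqrt t}\Big)^2=\frac{1+5\theta^2+2\theta\sqrt{3+6\theta^2}}{(1+\theta)^2}\ge\frac{2+\theta}{2-\theta}.
\]
The inequality is equivalent to $(2-\theta)\sqrt{3+6\theta^2}\ge3(1-\theta+\theta^2)$. This holds because the squares of the two sides differ by $3(1-\theta)(1+\theta)^3\ge0$. So the distance from $-3s$ to $\infty$ in the exterior of $\mathcal E(s,t)$ is at most $\log(2\sqrt{t/s})$.

The exterior of $X$ contains the three domains $\{z:1/z\notin\mathcal E'\}$, $\{\Re z<0\}$ and $\{z\notin\mathcal E\}$. We travel from $0$ to $-s_2/3$ in the first, then to $-3s_3$ in the second, and then to $\infty$ in the third. This gives
\[
d\le\log\Big(2\sqrt{\frac{s_2}{s_1}}\Big)+\log\frac{9s_3}{s_2}+\log\Big(2\sqrt{\frac{s_4}{s_3}}\Big)=\log(36N).
\]
Hence $|\Phi(0)|\ge(36N+1)/(36N-1)$, which proves (a).

(b) The matrices satisfying the hypotheses are closed under direct sums. They include the scalars $K=\rho\in[s_1,s_4]$, with $J=\pm1$. They also include $K=\left(\begin{smallmatrix}0&\rho\\-\rho&0\end{smallmatrix}\right)$ for $\rho\in[s_2,s_3]$, with $J=\operatorname{diag}(1,-1)$. Apply Lemma \ref{lower} on $[s_1,s_4]$, with $\gamma=1$ on $[s_2,s_3]$ and $\gamma=\frac12$ elsewhere. Then $E=1/N$.
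\end{proof}

The overlap of the intervals can always be arranged by enlarging one of them. The bound $s_4/s_1$ for the condition number of $K$ exceeds $N$ by the factor $\sqrt{s_2s_4/(s_1s_3)}$. Theorem \ref{general}(a) applies to every fixed SPD block diagonal preconditioner, including those with an inexact leading block. It also applies to any number of blocks, as long as the sign-changed matrix has a semidefinite symmetric part. In this way the intervals of \cite{BG,BMPP} become GMRES estimates.

We return to $\mathcal M$. With the numbers \eqref{ranges}, set
\[
\mu=\frac{p_1}{1+\sqrt{p_1}}\ \text{ for }\mathfrak F,\qquad
\mu=\max\Big\{\frac{p_1}{1+\sqrt{p_1}},\sqrt{q_1}\Big\}\ \text{ for }\mathfrak F_0,
\]
and
\begin{equation}\label{N}
\nu=\frac{q_1}{p_2+q_1+\sqrt{q_1}},\qquad N=\frac{1+\sqrt{p_2+q_2}}{\sqrt{\mu\nu}} .
\end{equation}

\begin{thm}\label{count}
Consider either of the families $\mathfrak F$ and $\mathfrak F_0$, with the corresponding $N$ from \eqref{N}.
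\begin{itemize}
\item[(a)] For all $\alpha,\beta>0$, every triple in the family and every $r_0$, we have $\|r_k\|\le4e^{-k/(18N)}\|r_0\|$.
\item[(b)] Suppose that $\alpha\le\beta b_1$, that $p_1,q_1\le\frac1{24}$, and that $p_2,q_2\ge2$. Then for every $k$ there are a triple in the family and $r_0\ne0$ with $\|r_k\|\ge\frac12e^{-1000k/N}\|r_0\|$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Put $\Delta=1+\sqrt{p_2+q_2}$. By Theorem \ref{general}, it suffices to show that the spectrum of $JK$ lies in $[-\Delta,-\mu]\cup[\nu,\Delta]$. Bounds of this kind appear in \cite{BG}; we include a short proof.

For an eigenvalue $\theta\ne1$ of $JK$, block elimination gives $y\neq0$ with
\[
\theta M_2y=\frac{BA^{-1}B^Ty}{\theta-1}+\frac{Gy}{\theta}.
\]
Hence $\theta=p/(\theta-1)+q/\theta$ with $p\in[p_1,p_2]$ and $q\in[0,q_2]$, and $q\ge q_1$ if $l=m$. If $\theta>1$, then $(\theta-1)^2\le p+q$. If $\theta=-s<0$, then $q\le s^2\le p+q$ and $s(1+s)\ge p$, so $\mu\le s\le\Delta$.

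If $0<\theta<1$, then $Gy=Zy$ with the SPD matrix $Z=\theta^2M_2+\frac\theta{1-\theta}BA^{-1}B^T$. Lemma \ref{var}(c) gives $g_1\le\|Z\|$, and hence $q_1\le\theta^2+\theta p_2/(1-\theta)$. This implies $q_1\le\theta(\theta+p_2+q_1)$. Since $\nu\le\sqrt{q_1}$, we conclude that $\theta\ge\nu$. The value $\theta=1$ also lies in $[\nu,\Delta]$.

(b) Let $\Omega$ be the set of eigenvalues of the family. Put $\hat p_1=2p_1\le\frac1{12}$ and $\hat p_2=p_2/2\ge1$. Since $\alpha\le\beta b_1$, for each $t\in[b_1,b_2]$ the numbers $at/\omega(t)$ with $a\in[a_1,a_2]$ cover $[\hat p_1,\hat p_2]$. Let $\lambda\neq0$ solve \eqref{cubic} with $p\in[\hat p_1,\hat p_2]$. By Theorem \ref{exact}, $\lambda\in\Omega$ if $q\in[q_1,q_2]$. For $\mathfrak F$ the same holds if $q=0$, or if $\lambda$ is nonreal, $0<q<q_1$ and
\begin{equation}\label{suff}
\frac{|\lambda-1|^2}{|\lambda|^2}\,q(q_1-q)\le(p-\hat p_1)(\hat p_2-p).
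\end{equation}
Indeed, \eqref{suff} implies \eqref{third} with $t=\tau=b_2$.

Define $\rho_2=\sqrt{\max\{\hat p_2,q_2\}}$ and
\begin{align*}
p_0&=\hat p_1+2q_1/\hat p_2,&\rho_0&=2\min\{\hat p_1,q_1/\hat p_2\},&\rho_1&=2p_0&&\text{for }\mathfrak F,\\
p_0&=\hat p_1,&\rho_0&=2q_1/\hat p_2,&\rho_1&=\max\{2p_0,\sqrt{2q_1}\}&&\text{for }\mathfrak F_0 .
\end{align*}
Then $p_0\le\frac14$, $\rho_0\le\rho_1\le\frac12$ and $\rho_0\le\rho_2/e$.

First we show that $[\rho_0,\frac12]\subset\Omega$. A real $\lambda\neq0$ solves \eqref{cubic} exactly when $p=(1-\lambda)(\lambda+q/\lambda)$. For $\lambda\in[2q_1/\hat p_2,\frac12]$, this expression is at most $\frac14+\hat p_2/2\le\hat p_2$ at $q=q_1$, and at least $1$ at $q=q_2$. So it lies in $[\hat p_1,\hat p_2]$ for some $q\in[q_1,q_2]$. For $\lambda\in[2\hat p_1,\frac12]$ it lies in $[\hat p_1,\frac14]$ at $q=0$. This proves the inclusion for both families.

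Next let $\rho\in[\rho_1,\rho_2]$. For $\lambda$ with modulus $\rho$ and real part $x$, formulas \eqref{vieta} read
\[
p=2x(\rho^2+1-2x),\qquad q=(1-2x)\rho^2 .
\]
By continuity there is $x\in(0,p_0]$ with $p=p_0$. Then $\lambda$ is nonreal and $q\ge\rho^2/2$. There are three cases.
\begin{itemize}
\item If $q_1\le q\le q_2$, then $\lambda\in\Omega$.
\item The case $q<q_1$ can occur only for $\mathfrak F$. The left side of \eqref{suff} then equals $(q+(1-2x)^2)(q_1-q)\le(1+q)(q_1-q)\le q_1$, and the right side is at least $\frac32q_1$. So $\lambda\in\Omega$.
\item If $q>q_2$, then $\rho>1$ and $\rho^2\le\hat p_2$. Increase $x$ until $q=q_2$, which happens for some $x<\frac12$. Meanwhile $p$ increases, and its final value is $\rho^2+2x(1-2x)-q_2\le\hat p_2$. So the new $\lambda$ lies in $\Omega$.
\end{itemize}
Thus $\Omega$ has a point of modulus $\rho$ whose real part is at most $\rho_1/2$ if $\rho\le1$, and at most $\frac12$ if $\rho>1$. Lemma \ref{lower} applies with
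\[
\gamma=\tfrac12\ \text{ on }[\rho_0,\rho_1],\qquad \gamma=1-\frac{\rho_1}{2\rho}\ \text{ on }(\rho_1,1],\qquad \gamma=1-\frac1{2\rho}\ \text{ on }(1,\rho_2],
\]
and integration gives $E\le e\sqrt{\rho_0\rho_1}/\rho_2$. The hypotheses imply $\mu\ge\frac34p_1$ and $\nu\ge\frac23q_1/p_2$. Hence $\rho_0\rho_1\le96\mu\nu$ for both families. Also $\Delta\le(1+\sqrt3)\rho_2$. Therefore $13E\le13e\sqrt{96}\,(1+\sqrt3)/N<1000/N$.
\end{proof}

Part (a) rests on a bound for $\|f(K)\|$. It therefore holds for left or right preconditioned GMRES in the Euclidean norm as well, with the extra factor $(\|\mathcal M\|\,\|\mathcal M^{-1}\|)^{1/2}$.

We now consider the choice of parameters. By rescaling the blocks of unknowns and equations we may assume $A\succeq I$ and $BB^T\succeq I$. So let $a_2=b_1=1$, $a_1=1/\kappa_A$ and $b_2=\kappa_B$. If $\alpha\le\beta\min\{1,c_1\}$, then \eqref{ranges} shows that
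\[
\beta\kappa_Ap_1,\ \ \beta p_2\in[\tfrac12,1],\qquad \beta^2\kappa_Bq_1,\ \ \beta^2q_2\in[\tfrac14,1].
\]
Inserting these ranges into Theorem \ref{count} gives the following result.

\begin{cor}\label{param}
Let $a_2=b_1=1$, $a_1=1/\kappa_A$, $b_2=\kappa_B$ and $\alpha\le\beta\min\{1,c_1\}$. Up to factors depending only on $\beta$, the number $N$ equals
\[
\sqrt{\kappa_A\kappa_B}\ \text{ for }\mathfrak F,\qquad \min\big\{\sqrt{\kappa_A\kappa_B},\ \kappa_B^{3/4}\big\}\ \text{ for }\mathfrak F_0 .
\]
GMRES reduces the residual by a factor $\varepsilon\in(0,1)$ in at most $\lceil18N\log(4/\varepsilon)\rceil$ steps, whatever the condition number of $C$. If $\beta\le\frac14$, $\kappa_A\ge24/\beta$ and $\kappa_B\ge24/\beta^2$, then at least $10^{-3}N\log(1/(2\varepsilon))$ steps are needed in the worst case over the family.
\end{cor}

\section{Examples}\label{sec4}

Both examples are worked out analytically.

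\begin{ex}
This example shows that case (iii) of Theorem \ref{exact} cannot be omitted. Let $\alpha=\beta=\frac12$ and
\[
A=\begin{pmatrix}2&-\sqrt2\\-\sqrt2&3\end{pmatrix},\qquad B=I_2,\qquad C=\big(0,\ 1/\sqrt3\big).
\]
We can take $[a_1,a_2]=[\frac14,1]$, $b_1=b_2=1$ and $g_1=g_2=\frac12$. The characteristic polynomial of $\mathcal M^{-1}\mathcal A$ is
\[
\big(\lambda^2-\tfrac12\lambda+\tfrac12\big)\big(\lambda^3-\tfrac32\lambda^2+\tfrac32\lambda-\tfrac34\big).
\]
For the eigenvalue $\lambda=(1+i\sqrt7)/4$, formulas \eqref{vieta} force $a=p=\frac12$ and $g=q=\frac14$. Neither (i) nor (ii) holds, and \eqref{third} holds with equality. Here $|\lambda-1|=1$. The bound \eqref{old} places this number in $[\frac15,3]$, and Corollary \ref{simple} places it in $(\frac27,\frac{\sqrt7}2)$.
\end{ex}

\begin{ex}
We take the first test problem of \cite{AKS}, which comes from \cite{HM}. Let $h=1/(j+1)$, and define the $j\times j$ matrices $L=h^{-2}\operatorname{tridiag}(-1,2,-1)$, $F=h^{-1}\operatorname{tridiag}(0,1,-1)$ and $D=\operatorname{diag}(1,j+1,\dots,j^2-j+1)$. Set
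\[
A=I_2\otimes(I\otimes L+L\otimes I),\qquad B=(I\otimes F,\ F\otimes I),\qquad C=D\otimes F .
\]
The eigenvalues of $L$ lie in $[1,4h^{-2}]$, and $\|F\|\le2/h$, $\|F^{-1}\|\le hj<1$. So we can take $\kappa_A=\kappa_B=8h^{-2}$ and $c_1=1$, and we have $l=m$. The values $\alpha=10^{-3}$, $\beta=1$ used in \cite{AKS} satisfy the hypothesis of Corollary \ref{param}. Hence GMRES needs $O(h^{-3/2}\log(4/\varepsilon))$ steps for every right-hand side, although the condition number of $C$ is at least $j^2-j+1$. This is only an upper bound: the lower bounds of Section \ref{sec3} concern the worst triple in a family.
\end{ex}

\section{Conclusion}\label{sec5}

The annuli \eqref{old} have been replaced by the exact set of eigenvalues that are possible for given spectral intervals of $A$, $BB^T$ and $CC^T$. We have also bounded the number of GMRES iterations for all $\alpha$ and $\beta$, and shown that the order is attained under the conditions of Theorem \ref{count}(b). For overlapping intervals, Theorem \ref{general} shows more generally that the order of the two-interval MINRES estimate survives the change of sign. The constants have not been optimized. We have not determined the exact order for $\mathcal M$ outside the range of Theorem \ref{count}(b), and the analysis does not cover inner iterations that vary from step to step.

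\begin{thebibliography}{99}
\bibitem{AKS} M. Abdolmaleki, S. Karimi, D. K. Salkuyeh, A new block diagonal preconditioner for a class of $3\times3$ block saddle point problems, arXiv:2109.11276.
\bibitem{ANS} H. Aslani, M. Najafi Kalyani, D. K. Salkuyeh, A parameterized block LU preconditioning for double saddle point problems, arXiv:2609.12615.
\bibitem{Be} B. Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber, C. R. Acad. Sci. Paris Ser. I 340 (2005), 855--860.
\bibitem{BC} B. Beckermann, M. Crouzeix, Faber polynomials of matrices for non-convex sets, arXiv:1310.1356.
\bibitem{BS} M. Benzi, V. Simoncini, On the eigenvalues of a class of saddle point matrices, Numer. Math. 103 (2006), 173--196.
\bibitem{BMPP} L. Bergamaschi, A. Mart\'inez, J. W. Pearson, A. Potschka, Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices, arXiv:2506.02816.
\bibitem{BD} R. Bhatia, C. Davis, A better bound on the variance, Amer. Math. Monthly 107 (2000), 353--357.
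\bibitem{BG} S. Bradley, C. Greif, Eigenvalue bounds for double saddle-point systems, IMA J. Numer. Anal. 43 (2023), 3564--3592.
\bibitem{CJL} M. Cai, G. Ju, J. Li, Schur complement based preconditioners for twofold and block tridiagonal saddle point problems, arXiv:2108.08332.
\bibitem{ChG} H. Chen, C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156.
\bibitem{CG} M. Crouzeix, A. Greenbaum, Spectral sets: numerical range and beyond, arXiv:1803.10904; updated in arXiv:2609.22460.
\bibitem{FRSW} B. Fischer, A. Ramage, D. J. Silvester, A. J. Wathen, Minimum residual methods for augmented systems, BIT 38 (1998), 527--543.
\bibitem{GM} J. B. Garnett, D. E. Marshall, Harmonic Measure, Cambridge University Press, 2005.
\bibitem{Gr} A. Greenbaum, Iterative Methods for Solving Linear Systems, SIAM, 1997.
\bibitem{GG} A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994), 348--358.
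\bibitem{HM} N. Huang, C.-F. Ma, Spectral analysis of the preconditioned system for the $3\times3$ block saddle point problem, Numer. Algorithms 81 (2019), 421--444.
\bibitem{Jo} W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, SIAM J. Sci. Comput. 15 (1994), 427--439.
\bibitem{MS} T. A. Manteuffel, G. Starke, On hybrid iterative methods for nonsymmetric systems of linear equations, Numer. Math. 73 (1996), 489--506.
\bibitem{SH} S.-Z. Song, Z.-D. Huang, A class of inexact block factorization preconditioners for indefinite matrices with a three-by-three block structure, arXiv:2211.09346.
\bibitem{Wi} H. Wielandt, On eigenvalues of sums of normal matrices, Pacific J. Math. 5 (1955), 633--638.
\bibitem{XL} X. Xie, H.-B. Li, A note on preconditioning for the $3\times3$ block saddle point problem, Comput. Math. Appl. 79 (2020), 3289--3296.
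\end{thebibliography}

\end{document}
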